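\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Localized Link Scheduling Under Physical Interference Model: Constant Efficiency from Acknowledgments and the Price of Avoiding Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much throughput is lost when wireless links are scheduled from local information under the physical interference model. Links lie in the plane and have fixed powers, the path-loss exponent $\kappa$ exceeds $2$, and every link has a factor-two margin over noise. Nodes know their positions, share a clock, and have a reliable local control channel. With unrestricted local computation, we give an algorithm that stabilizes a constant fraction of the capacity region for every power assignment. Each decision uses only the links, arrivals and acknowledgments in a square whose side is the maximum link length. The constant does not depend on the number, density, lengths or powers of the links. Given a polynomial-time $\alpha$-approximation for the maximum weighted independent set of links, a polynomial-time version achieves a fraction $\Omega(1/\alpha)$. The algorithm learns from a small number of collisions, and we prove that this is necessary. Let the power of a link be its length raised to an exponent $\beta\in[0,\kappa]$, and fix any sufficiently large information radius. Over networks of $n$ links, not necessarily connected, the best fraction that can be guaranteed without collisions, or without acknowledgments, is $\Theta(1)$ if $\beta\ge2$ and $\Theta(1/\log\log n)$ if $\beta<2$. The latter case includes uniform power.
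\end{abstract}

\begin{IEEEkeywords}
localized link scheduling, physical interference model, capacity region, acknowledgments, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{ink} scheduling decides which transmissions of a wireless network share each time slot, and so determines the traffic that the network can carry. Scheduling a maximum weighted independent set of links (MWISL) in every slot is throughput-optimal \cite{TE}, but it requires knowledge of the whole network. A large network needs \emph{localized} algorithms, whose decisions rest on information from within a few transmission ranges.

Under binary interference models, conflicts are themselves local, and localized algorithms can come arbitrarily close to the optimal throughput \cite{SBS,Tang}. Under the physical model, a receiver hears the sum of all other transmissions. A dense group of short links can then disable a link far outside the group's neighborhood and never notice it.

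Zhou \emph{et al.} \cite{Zhou} gave localized algorithms for this model. They divide the plane into squares, separated widely enough that every schedule is feasible. They obtain a constant ratio when power grows polynomially with link length and a logarithmic ratio under uniform power, and they ask for more efficient localized algorithms, particularly under uniform power. Their separation depends on the shortest and longest link lengths $r$ and $R$, which are treated as constants. Other decentralized guarantees for uniform power deteriorate with $R/r$ or with the number $n$ of links \cite{Le,AHM1,AHM2,Kes}, or rely on signalling across the network \cite{CP}.

This leaves a basic question. Can information from within distance $O(R)$ secure a constant fraction of the capacity region, however dense and uneven the network is? We show that it can, provided that a few transmissions are allowed to fail. We also determine the loss when they are not.

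All results assume planar networks, fixed powers, path-loss exponent $\kappa>2$, a factor-two noise margin, known positions, a common clock and reliable local control messages. Local computation is unrestricted unless stated otherwise. Our contributions are the following.
\begin{enumerate}
\item We give a localized algorithm of radius $O(R)$ that achieves a constant fraction of the capacity region for \emph{every} power assignment (Theorem~\ref{th:main}). The constant depends only on $\kappa$ and the SINR threshold. For fixed target rates, a link of length $\ell$ suffers $O(1+\log^2(R/\ell))$ collisions under uniform power in the entire run.
\item We show that localization also costs only a constant factor computationally. Any centralized polynomial-time $\alpha$-approximation for MWISL yields a polynomial-time localized algorithm that achieves a fraction $\Omega(1/\alpha)$ (Theorem~\ref{th:poly}).
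\item For powers $\ell^\beta$ with $0\le\beta\le\kappa$, we determine the best worst-case guarantee of algorithms that never collide, and of those that use no acknowledgments (Theorems~\ref{th:free} and~\ref{th:lower}). Networks need not be connected. With radius $\rho R$, for $\rho$ between a large constant and $n$, the guarantee is $\Theta(1)$ when $\beta\ge2$ and
\[
\Theta\Bigl(\frac1{1+\log\log_\rho n}\Bigr)\quad\text{when }\beta<2 .
\]
For arbitrary powers it is $O(n^{-1/3})$ at any radius.
\end{enumerate}

Section II defines the models. Section III presents and analyzes the main algorithm. Section IV gives the collision-free algorithm, and Section V the matching limit. Section VI reviews related work, Section VII discusses the assumptions, and Section VIII concludes.

\section{Models and Assumptions}

\subsection{Network Communication Model}

A network is a set $E$ of $n$ links in the plane. Link $l$ has sender $u_l$, receiver $v_l$ and length $\|l\|\in[r,R]$. The bound $R$ is known to all nodes, and we scale distances so that $R=1$.

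Each link knows the slot number, the model parameters, its endpoints, its power and its arrivals. It learns from an acknowledgment whether each of its transmissions succeeded. It does not measure signal strengths. An algorithm is \emph{$\rho$-localized} if control messages pass only between links whose senders are within distance $\rho$. Acknowledgments and control messages are reliable and take no data slots.

Our algorithms never forward information out of a fixed square. Our lower bounds hold even if messages may be relayed without limit and all nodes share random bits.

\subsection{Interference Model}

Link $l$ transmits at a fixed power $P_l>0$, and we write $P(S)=\sum_{l\in S}P_l$. Let $\kappa>2$ be the path-loss exponent, $\sigma\ge1$ the SINR threshold and $\xi\ge0$ the noise. The interference of a set $S$ on $l$, and the \emph{tolerance} of $l$, are
\[
I(S,l)=\sum_{l'\in S\setminus\{l\}}\frac{P_{l'}}{\|u_{l'}-v_l\|^{\kappa}},
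\qquad I_l=\frac{P_l}{\sigma\|l\|^{\kappa}}-\xi .
\]
When $S$ transmits, $l\in S$ succeeds if $I(S,l)\le I_l$. Otherwise it suffers a \emph{collision}. The set $S$ is \emph{feasible} if all its links succeed, and \emph{safe} if $I(S,l)\le I_l/2$ for all $l\in S$. Both properties pass to subsets. MWISL asks for a feasible set of maximum weight.

We assume the \emph{noise margin} $P_l\|l\|^{-\kappa}\ge2\sigma\xi$ for every link. Hence
\begin{equation}\label{eq:margin}
I_l\ge \frac{P_l}{2\sigma\|l\|^{\kappa}}\ge\frac{P_l}{2\sigma}.
\end{equation}
We consider two power settings.
\begin{enumerate}
\item \emph{Arbitrary power setting:} the powers are any positive numbers with this margin.
\item \emph{Power-law setting:} $P_l=\|l\|^\beta$ with $0\le\beta\le\kappa$, and $\xi\le1/(2\sigma)$, which is the margin at length $R$. Uniform power is $\beta=0$. The range $0<\beta<\kappa$ is called linear in \cite{Zhou}.
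\end{enumerate}
Implied constants depend only on $\kappa$, $\sigma$ and, in the second setting, $\beta$. We put $\zeta=\sum_{z\in\mathbb Z^2\setminus\{0\}}|z|^{-\kappa}<\infty$.

We use the signal strengthening lemma of Halld\'orsson and Wattenhofer in the following form.

\begin{lemma}[\cite{HW}]\label{lem:split}
For any integer $q\ge1$, a feasible set can be split into $q^2$ sets $S$, each with $I(S,l)\le I_l/q$ for all $l\in S$.
\end{lemma}
\begin{IEEEproof}
Order the links and give each in turn one of $q$ labels, choosing the label from whose earlier links it receives the least interference. Assign a second label in the same way in the reverse order. Group the links by their pairs of labels.
\end{IEEEproof}

\subsection{Traffic Models and Scheduling}

Flows are single-hop. The arrival vectors $A(t)$ are i.i.d.\ over slots $t\ge1$, with mean $\lambda$ and entries at most $A_{\max}$. Queues obey $Q(t+1)=Q(t)-D(t)+A(t)$, where $D_l(t)\in\{0,1\}$ counts the packets delivered on $l$. The network is \emph{stable} if $\sup_t\EE Q_l(t)<\infty$ for all $l$.

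The \emph{capacity region} $\Lambda$ is the convex hull of the indicator vectors of feasible sets. No algorithm is stable outside it \cite{TE}. An algorithm has \emph{efficiency ratio} $\gamma$ on a class of networks if it is stable on each of them for all $\lambda\in\gamma\Lambda$.

An algorithm is \emph{collision-free} if all its transmissions succeed, as in \cite{Zhou}. It is \emph{blind} if its decisions do not depend on acknowledgments, either directly or through the queues. A collision-free algorithm can be made blind by telling it that every transmission succeeded.

It is convenient to design for given target rates $\nu$. A \emph{rate scheduler} selects links in each slot, and a selected link transmits if it has a packet. Let $p_l(t)$ be the probability, given the past, that $l$ is selected in slot $t$. The scheduler \emph{serves} $\nu$ if the following holds from any starting slot and for any arrivals, with a constant $C_E$ that depends only on the network. Each link $l$ has at most $C_E$ collisions, and $\sum_tp_l(t)\ge\nu_l\tau-C_E$ over any $\tau$ consecutive slots.

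\begin{proposition}\label{pr:queue}
Suppose that a rate scheduler serves every $\nu\in\gamma\Lambda$. Restart it at slots $2,4,8,\dots$, with $\nu_l$ equal to three times the average arrival rate observed so far on $l$. The resulting algorithm has efficiency ratio $\gamma/4$.
\end{proposition}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\section{The Algorithm in the Arbitrary Power Setting}

\subsection{Basic Idea}

We divide the plane into cells. Each cell arranges its transmissions within a repeating frame from loud to quiet, so that sensitive links can run late, when interference has died down. After a collision, the cell postpones all its links of similar tolerance.

A postponement makes the cell loud at a later time, which may force other cells to postpone. Such a chain can be arbitrarily long, so we cannot afford to lose even a constant factor per step. We control it with a \emph{reference timetable}, built from an optimal schedule and unknown to the nodes. Two facts keep every cell from falling behind the reference.

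First, up to a constant factor, a cell's demand amounts to difference constraints on its timetable. The cell can therefore choose the \emph{earliest} timetable consistent with its observations. Second, as long as no cell is behind the reference, a collision proves that the reference also starts the failed link no earlier than that moment.

\begin{table}[t]
\centering
\caption{Summary of notations}
\begin{tabular}{c|l}
\hline
$I_l$, $k_l$ & tolerance and class of link $l$\\
$L_c$ & links whose senders lie in cell $c$\\
$d_l$ & demand of $l$ per slot of its color\\
$\F_k$ & sets that a cell may use at level $k$\\
$f(i,k)$ & load that a cell places on levels $i,\dots,k$\\
$b(k)$ & frame time of the last collision in class $k$\\
$T(k)$, $T^*(k)$ & actual and reference end times of level $k$\\
$U_k$, $\mu_k$ & frame times used for level $k$, and their length\\
\hline
\end{tabular}
\end{table}

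\subsection{Detailed Description}

Put $C_0=3^\kappa+2\sigma$ and $B=\lceil32C_0\rceil$. Fix an integer $K\ge5$ such that
\begin{equation}\label{eq:K}
\theta:=(2/K)^\kappa\zeta\le\frac{1}{2^{\kappa+1}B}.
\end{equation}

\textbf{Cells and frame time.} Cells are the unit squares indexed by $c\in\mathbb Z^2$. The set $L_c$ consists of the links with senders in $c$, and one of them acts as coordinator. The color of $c$ is $c\bmod K$. Slots are grouped into rounds of $K^2$, with one slot per color. The demand of $l$ per slot of its color is $d_l=K^2\nu_l$.

The round whose number has binary digits $t_0,t_1,\dots$ has \emph{frame time} $\varphi=\sum_it_i2^{-i-1}\in[0,1)$. This is the van der Corput sequence. Any $2^j$ consecutive rounds put exactly one frame time in each dyadic interval of length $2^{-j}$.

\textbf{Classes and levels.} All senders of a cell are within distance $3$ of each of its receivers. With \eqref{eq:margin}, this gives
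\begin{equation}\label{eq:helly}
P(S)\le C_0I_l\quad\text{for safe }S\subseteq L_c\text{ and }l\in S.
\end{equation}
The \emph{class} of $l$ is the integer $k_l$ with
\begin{equation}\label{eq:class}
2C_0I_l\le2^{k_l}<4C_0I_l .
\end{equation}
Fix a nonempty cell, and omit its index. Let $\F_k$ be the family of safe sets $S\subseteq L_c$ such that $P(S)\le2^k$ and all links of $S$ have class at least $k$. The \emph{levels} of the cell are the integers from $k_{\min}=\lceil\log_2\min P_l\rceil$ to $k_{\max}=\max k_l$. For any other $k$ we have $\F_k=\{\emptyset\}$.

For levels $i\le k$, call a vector $z\ge0$ on $L_c$ \emph{admissible for $[i,k]$} if
\begin{itemize}
\item $z(S):=\sum_{l\in S}z_l\le1$ for every safe $S\subseteq L_c$;
\item $z_l\le P_l/2^{i-1}$ for all $l$, and $z_l=0$ when $k_l>k$.
\end{itemize}
Let $f(i,k)$ be the maximum of $z\cdot d$ over these vectors. It measures the demand that cannot run above level $k$ and is too loud to be moved cheaply below level $i$.

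\textbf{Timetable.} Let $\delta_k$ be the largest power of two not exceeding $1/(64(1+k^2))$. The coordinator stores the frame time $b(k)$ of the last collision in class $k$, with $b(k)=0$ if there has been none. It sets $T(k_{\max}+1)=b(k_{\max})$. For $i=k_{\max},\dots,k_{\min}$, it takes the least $T(i)\ge b(i-1)$ such that
\begin{equation}\label{eq:diff}
T(i)-T(k+1)\ge8f(i,k)+3\sum_{j=i}^k\delta_j
\end{equation}
for all levels $k\ge i$.

Let $U_k$ be the union of the intervals $[j\delta_k,(j+1)\delta_k)$, $j\in\mathbb Z$, that lie inside $[T(k+1)+\delta_k,\,T(k)]$. These sets are disjoint. The length $\mu_k$ of $U_k$ is at least $T(k)-T(k+1)-3\delta_k$, so
\begin{equation}\label{eq:hall}
\sum_{j=i}^k\mu_j\ge8f(i,k)\quad\text{for all levels }i\le k.
\end{equation}
Finally, the coordinator finds distributions $\pi_k$ on $\F_k$ with
\begin{equation}\label{eq:serve}
\sum_k\mu_k\,\PP_{S\sim\pi_k}(l\in S)\ge d_l\quad\text{for all }l\in L_c .
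\end{equation}
Lemma~\ref{lem:hall} shows that they exist. If the targets are too large, the timetable may extend beyond $1$, and that part is never used.

\begin{algorithm}[t]
\caption{Scheduling by the coordinator of cell $c$}
\begin{algorithmic}[1]
\STATE Set $b(k)=0$ for all $k$; compute $T$, $(U_k)$ and $(\pi_k)$.
\FOR{each slot of the color of $c$, with frame time $\varphi$}
 \IF{$\varphi\in U_k$ for a level $k$}
  \STATE Draw $S$ from $\pi_k$ and select its links.
  \IF{some link of $S$ collides}
   \STATE Set $b(k_l)=\varphi$ for each link $l$ that collided.
   \STATE Recompute $T$, $(U_k)$ and $(\pi_k)$.
  \ENDIF
 \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis and Proof}

We first show that the interval conditions \eqref{eq:hall} suffice to serve a cell. The main step decomposes a weight vector along the superlevel sets of a function of the level, in the manner of the atomic decomposition of tent spaces \cite{CMS}.

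We use a simple \emph{trimming} fact. If $P(S)>a$ and each link of $S$ has power at most $a$, then some subset of $S$ has power in $[a/2,a]$. Take a single link of power at least $a/2$ if there is one. Otherwise add links until the total reaches $a/2$.

\begin{lemma}\label{lem:atom}
Let $w\ge0$ be a vector on $L_c$. Let $H_k\ge\max_{S\in\F_k}w(S)$ for each level $k$, and put $H_k=0$ for all other integers. Then $w=\sum_s\omega_sz^s$, a finite sum in which $\omega_s>0$, each $z^s$ is admissible for an interval $X_s$ of levels, and
\begin{equation}\label{eq:atom}
\sum_{s:\,k\in X_s}\omega_s\le8H_k\quad\text{for all }k .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $j\in\mathbb Z$, a \emph{run of height $j$} is a maximal interval of integers on which $H>2^j$. Say that $l$ is \emph{trapped at height $j$} if $k_l$ lies in a run $[i,k]$ of height $j$ and
\begin{equation}\label{eq:trap}
P_l\ge2^{i-1}\quad\text{or}\quad w_l\le2^{j+1}P_l/2^{i-1}.
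\end{equation}

Suppose that $2^j<w_l$. The singleton $\{l\}$ belongs to $\F_p$ whenever $\log_2P_l\le p\le k_l$, and this includes $p=k_l$. So $k_l$ lies in a run $[i,k]$ of height $j$, and maximality gives $P_l>2^{i-1}$. Thus every link of positive weight is trapped at some height. There are no runs of very large height, so there is a largest such height $j(l)$.

We claim that a nonempty safe set $S$ whose links all have $j(l)=j$ satisfies
\begin{equation}\label{eq:claim}
w(S)\le2^{j+2}.
\end{equation}
Let $p$ be the least class in $S$. By \eqref{eq:helly} and \eqref{eq:class}, $S\in\F_p$. If $H_p\le2^{j+1}$, we are done. Otherwise $p$ lies in a run $[i,k]$ of height $j+1$, and $H_{i-1},H_{k+1}\le2^{j+1}$.

The links of $S$ with class above $k$ form a set in $\F_{k+1}$, so they weigh at most $2^{j+1}$. Let $S'$ be the remaining links. Their classes lie in $[i,k]$, and they are not trapped at height $j+1$. Hence each satisfies
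\[
P_l<2^{i-1}\quad\text{and}\quad w_l>2^{j+2}P_l/2^{i-1}.
\]
If $P(S')>2^{i-1}$, trimming gives a set in $\F_{i-1}$ of power at least $2^{i-2}$. Its weight exceeds $2^{j+1}$, which is impossible. Therefore $S'\in\F_{i-1}$ and $w(S')\le2^{j+1}$. This proves \eqref{eq:claim}.

For each height $j$ and each run $X$ of that height, let $z$ equal $w/2^{j+2}$ on the links with $j(l)=j$ and $k_l\in X$, and zero elsewhere. Give it the coefficient $\omega=2^{j+2}$. Finitely many of these terms are nonzero, and they sum to $w$. By \eqref{eq:claim}, $z(S)\le1$ for every safe $S$, and in particular $z_l\le1$. Either case of \eqref{eq:trap} then gives $z_l\le P_l/2^{i-1}$, where $i=\min X$. So $z$ is admissible for $X$.

A level $k$ lies in at most one run of each height, and only if $2^j<H_k$. The left side of \eqref{eq:atom} is thus at most $\sum_{j:2^j<H_k}2^{j+2}\le8H_k$.
\end{IEEEproof}

\begin{lemma}\label{lem:hall}
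If $\mu\ge0$ satisfies \eqref{eq:hall}, then there are distributions $\pi_k$ that satisfy \eqref{eq:serve}.
\end{lemma}
\begin{IEEEproof}
By linear programming duality, it suffices to show that $w\cdot d\le\sum_k\mu_kH_k$ for every $w\ge0$, where $H_k=\max_{S\in\F_k}w(S)$. Lemma~\ref{lem:atom} gives
\[
w\cdot d\le\sum_s\omega_sf(X_s)\le\frac18\sum_s\omega_s\sum_{k\in X_s}\mu_k\le\sum_k\mu_kH_k .
\]
\end{IEEEproof}

Next we construct the reference timetable. Fix a color. In what follows, vectors and matrices are indexed by the nonempty cells of that color. Put $g(c,c')=(2/|c-c'|)^\kappa$ for $c\ne c'$, and $g(c,c)=0$.

The distance from a sender of $L_{c'}$ to a receiver of $L_c$ differs from $|c-c'|$ by at most $1+\sqrt2\le|c-c'|/2$. Their path gain therefore lies between $3^{-\kappa}g(c,c')$ and $g(c,c')$.

\begin{lemma}\label{lem:ref}
Suppose that $64B^2K^2\nu\in\Lambda$. Then there is a random vector $y\ge0$ such that
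\begin{equation}\label{eq:super}
gy\le(2/B)\,y
\end{equation}
always holds, and such that for every cell $c$ the function
\[
T^*_c(k)=\EE\min\{1,\,y_c/2^k\}
\]
satisfies all the constraints \eqref{eq:diff} of that cell.
\end{lemma}
\begin{IEEEproof}
The symmetric matrix $g$ has row sums at most $\theta$. If $c\ne c''$, every $c'$ is at distance at least $|c-c''|/2$ from $c$ or from $c''$. By \eqref{eq:K},
\[
\sum_{c'}g(c,c')g(c',c'')\le2^{\kappa+1}\theta\,g(c,c'')\le g(c,c'')/B .
\]
For $c=c''$ the sum is at most $\theta^2\le1/B^2$. Hence, for any $x\ge0$, the vector $\bar y=x+Bgx$ satisfies
\[
g\bar y=gx+Bg^2x\le2gx+x/B\le(2/B)\,\bar y .
\]

Write $64B^2d$ as the mean of a random feasible set. Split this set by Lemma~\ref{lem:split} with $q=B$, and choose one part $S$ uniformly. Then $\PP(l\in S)=64d_l$, and $I(S,l)\le I_l/B$ for $l\in S$. Put $S_c=S\cap L_c$ and $x_c=P(S_c)$. For $l\in S_c$, the lower bound on the gains gives $B(gx)_c\le3^\kappa I_l$. With \eqref{eq:helly} and \eqref{eq:class},
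\begin{equation}\label{eq:ybound}
x_c\le\bar y_c\le2C_0I_l\le2^{k_l}\quad\text{for }l\in S_c .
\end{equation}

Fix a cell $c$, levels $i\le k$, and a vector $z$ attaining $f_c(i,k)$. Define
\[
\psi(a)=\min\{1,a/2^i\}-\min\{1,a/2^{k+1}\}\ge0 .
\]
Admissibility gives $z(S_c)\le2\min\{1,\bar y_c/2^i\}$. If $z(S_c)>0$, then $S_c$ contains a link of class at most $k$, and \eqref{eq:ybound} gives $\bar y_c\le2^k$. In that case the second term of $\psi(\bar y_c)$ is at most half the first. So $\psi(\bar y_c)\ge z(S_c)/4$ in all cases, and
\[
\EE\,\psi(\bar y_c)\ge16f_c(i,k).
\]

Now let $y=\bar y$ with probability $1/2$. For each $j\in\mathbb Z$, let $y$ be the constant vector $2^j$ with probability $6\delta_j$. These probabilities sum to less than $1/2$, because $\sum_j1/(1+j^2)<4$. With the remaining probability let $y=0$. Constant vectors satisfy \eqref{eq:super}, and $\psi(2^j)\ge1/2$ for $i\le j\le k$. Therefore
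\[
T^*_c(i)-T^*_c(k+1)=\EE\,\psi(y_c)\ge8f_c(i,k)+3\sum_{j=i}^k\delta_j .
\]
\end{IEEEproof}

The reference depends concavely on $y$. This is what allows us to add up the interference of many cells without loss.

\begin{lemma}\label{lem:inv}
Suppose that $64B^2K^2\nu\in\Lambda$. Throughout the run, every cell satisfies $b_c(k)\le T_c^*(k+1)$ for all $k$, and $T_c\le T_c^*\le1$.
\end{lemma}
\begin{IEEEproof}
The timetable $T_c$ is the least solution of its constraints. If the bounds on $b_c$ hold, then $T_c^*$ is also a solution, so $T_c\le T_c^*$ by downward induction on the level. The bounds on $b_c$ hold initially. We show that a collision preserves them.

Suppose that they hold in all cells before a slot with frame time $\varphi$, and that $l\in L_c$ collides in this slot. Let $c'$ range over the other cells that transmit. If $c'$ uses level $k'$, put $a_{c'}=2^{k'}$. Its total power is at most $a_{c'}$, and
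\begin{equation}\label{eq:early}
\varphi\le T_{c'}(k')\le\EE\min\{1,\,y_{c'}/a_{c'}\}.
\end{equation}
Cell $c$ transmits a safe set, so the other cells cause more than $I_l/2$ of the interference on $l$. By \eqref{eq:class},
\[
a:=\sum_{c'}g(c,c')a_{c'}>\frac{I_l}2>\frac{2^{k_l}}{8C_0}.
\]
Average \eqref{eq:early} with the weights $g(c,c')a_{c'}/a$. Since $\min\{1,\cdot\}$ is concave and nondecreasing, \eqref{eq:super} gives
\[
\varphi\le\EE\min\Bigl\{1,\frac{(gy)_c}{a}\Bigr\}
\le\EE\min\Bigl\{1,\frac{2y_c}{Ba}\Bigr\}.
\]
As $B\ge32C_0$, we have $Ba/2\ge2^{k_l+1}$. Hence $\varphi\le T_c^*(k_l+1)$, and setting $b_c(k_l)=\varphi$ preserves the bound.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Let $\gamma_0=1/(64B^2K^2)$, a constant depending only on $\kappa>2$ and $\sigma$. In the model of Section II, with arbitrary fixed powers that have the noise margin, Algorithm 1 is $\sqrt2$-localized and serves every $\nu\in\gamma_0\Lambda$. Link $l$ has at most $128(1+k_l^2)$ collisions in the entire run. With the restarts of Proposition~\ref{pr:queue}, the algorithm has efficiency ratio $\gamma_0/4$ and needs no knowledge of $\lambda$, $n$ or $r$.
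\end{theorem}
\begin{IEEEproof}
All messages stay among the links of one cell. The rest of the proof has two phases.

\textbf{Phase I: collisions.} Link $l$ is selected only at levels $k\le k_l$. By \eqref{eq:diff} and the definition of $U_k$, every frame time of such a level satisfies
\[
\varphi\ge T(k_l+1)+\delta_{k_l}\ge b(k_l)+\delta_{k_l}.
\]
Each collision of $l$ thus raises $b(k_l)$ by at least $\delta_{k_l}$. Since $b(k_l)<1$, there are at most $1/\delta_{k_l}\le128(1+k_l^2)$ such collisions. Likewise, a cell recomputes at most $\sum_k1/\delta_k$ times, where $k$ ranges over its levels.

\textbf{Phase II: service.} By Lemma~\ref{lem:inv}, every $U_k$ lies in $[0,1)$. Let $\Pi=K^2\max_k1/\delta_k$. Between recomputations, any $\Pi$ consecutive slots contain exactly $\mu_k\Pi/K^2$ slots in which the cell uses level $k$. By \eqref{eq:serve}, the probabilities $p_l(t)$ sum to at least $\nu_l\Pi$ over these slots. The shortfall in any window is therefore at most $\Pi(1+\sum_k1/\delta_k)$. So the algorithm serves $\nu$, and Proposition~\ref{pr:queue} applies.
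\end{IEEEproof}

In the power-law setting, $0\le k_l=O(1+\log(1/\|l\|))$, which gives the collision bound stated in the introduction. With restarts, the bound for the first $t$ slots grows by a factor $O(\log t)$.

\subsection{Time and Communication Complexity}

In each slot of its color, a coordinator announces one set and collects one bit from each transmitting link. It collects the targets once per restart. The linear programs for $f$ and $\pi_k$ are solved only at a restart or after a collision. Solving them exactly by enumeration takes time exponential in $|L_c|$, as does the local enumeration in \cite{Zhou}. An approximation algorithm can take the place of enumeration.

\begin{theorem}\label{th:poly}
In the setting of Theorem~\ref{th:main}, let the powers, gains, model parameters and targets be rational. Suppose that MWISL has a polynomial-time $\alpha$-approximation on subsets of the links of a cell, for a known $\alpha\ge1$. Then a $\sqrt2$-localized algorithm with polynomial local computation has efficiency ratio $\gamma_0/(64\alpha)$.
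\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\section{The Collision-Free Algorithm in the Power-Law Setting}

We now forbid collisions. Let $\mathcal N(N)$ be the class of power-law networks with $n\le N$ or $R/r\le N$. The nodes know $N$. The exponent $2$ enters through the power that one cell can emit.

\begin{lemma}\label{lem:emit}
In the power-law setting, let $S\subseteq L_c$ be feasible, with all lengths at least $\ell>0$. Then $P(S)\le C_1\max\{1,\ell^{\beta-2}\}$, where $C_1=6(1+2^\kappa)$.
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

We combine separated squares, as in \cite{Zhou}, with length groups whose boundaries shrink doubly exponentially.

\begin{theorem}\label{th:free}
In the power-law setting there is a constant $\rho_0$ with the following property. For $N\ge\rho\ge\rho_0$, there is a collision-free $\rho$-localized algorithm, with unrestricted local computation, whose efficiency ratio on $\mathcal N(N)$ is $\Omega(1)$ if $\beta\ge2$ and $\Omega(1/(1+\log\log_\rho N))$ if $\beta<2$.
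\end{theorem}
\begin{IEEEproof}
Group the cells into squares of side $J=\lfloor\rho/2\rfloor\ge5$. Give the squares four colors according to the parities of their indices. Cells in distinct squares of one color have indices more than $J$ apart. If only one color is active and each cell emits power at most $x$, a link receives from other squares at most
\[
x\sum_{z\in\mathbb Z^2,\ |z|>J}(2/|z|)^\kappa\le C_2J^{2-\kappa}x,
\]
where $C_2$ depends only on $\kappa$. Put $\Gamma=J^{\kappa-2}/(4\sigma C_1C_2)$. Choose $\rho_0$ so that $\Gamma\ge\rho^{(\kappa-2)/2}$ for all $\rho\ge\rho_0$.

Suppose that each active square transmits a safe set, and that all transmitting links have lengths in $[\ell',\ell]$, where
\begin{equation}\label{eq:group}
\max\{1,(\ell')^{\beta-2}\}\le\Gamma\ell^{\beta-\kappa}.
\end{equation}
By Lemma~\ref{lem:emit} and \eqref{eq:margin}, the outside interference on such a link $l$ is at most $\ell^{\beta-\kappa}/(4\sigma)\le I_l/2$. So no link collides.

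If $\beta\ge2$, then \eqref{eq:group} holds with $\ell=1$ and any $\ell'\le1$. All links form one group, and we put $m=0$.

If $\beta<2$, define $\ell_0=1$ and $\ell_{i+1}^{\beta-2}=\Gamma\ell_i^{\beta-\kappa}$. With
\[
\chi=\frac{\kappa-\beta}{2-\beta}>1,
\]
we have $\log(1/\ell_i)\ge\frac12\chi^{i-1}\log\Gamma$ for $i\ge1$. Let $m$ be the least index with $\ell_m<1/N$ and $\ell_m^{\beta-\kappa}\ge4\sigma N$. Then $m=O(1+\log\log_\rho N)$. The groups are the length ranges $(\ell_{i+1},\ell_i]$ for $0\le i<m$, which satisfy \eqref{eq:group}, and $(0,\ell_m]$. The last group is empty if $R/r\le N$. Otherwise $n\le N$, and its links receive outside interference at most $N\le I_l/2$.

Slots cycle through the $4(m+1)$ pairs of a color and a group. Each active square draws a safe subset of its links in the current group, from a distribution with marginals $4(m+1)\nu_l$. It stays silent if there is no such distribution. By Lemma~\ref{lem:split} with $q=2$, one exists whenever $16(m+1)\nu\in\Lambda$. Proposition~\ref{pr:queue} gives efficiency ratio $1/(64(m+1))$.
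\end{IEEEproof}

\section{Performance Limits Without Acknowledgments}

The preceding guarantee is optimal up to a constant factor. This remains true if collisions are permitted but go unobserved.

\begin{theorem}\label{th:lower}
Let $N\ge\rho\ge2$, and consider any $\rho$-localized algorithm that is blind or collision-free. Networks need not be connected at range $\rho$.
\begin{enumerate}
\item[(a)] In the power-law setting with $\beta<2$, its efficiency ratio on $\mathcal N(N)$ is $O(1/(1+\log\log_\rho N))$. This holds even for networks with both $n\le N$ and $R/r\le N$.
\item[(b)] In the arbitrary power setting, its efficiency ratio on networks of at most $n$ links is $O(n^{-1/3})$, uniformly in $\rho$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We may assume that the algorithm is blind and has efficiency ratio $\gamma\le1$. For each integer $m\ge2$ we build networks that force $\gamma\le12/m$. Put $M=6m^6$ and $G=8\sigma m^4(8\rho M)^\kappa$. We begin with (a).

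\textbf{Phase I: clusters.} Fix $\varepsilon\in(0,1/2]$ with $(2\varepsilon)^\kappa\zeta\le1/(4\sigma)$. A \emph{cluster of type $j$}, for $1\le j\le m$, lies in a unit square. Its senders form an $s_j\times s_j$ grid of spacing $1/s_j$, and each receiver is $\varepsilon/s_j$ to the right of its sender. Its total power $x_j$ and the received signal $e_j$ of each link are
\[
x_j=\varepsilon^\beta s_j^{2-\beta},\qquad e_j=(s_j/\varepsilon)^{\kappa-\beta}\ge x_j .
\]
A link receives at most $(2\varepsilon)^\kappa\zeta e_j\le e_j/(4\sigma)$ from its own cluster. By \eqref{eq:margin}, it tolerates another $e_j/(4\sigma)$. Let $s_1=1$, and let $s_{k+1}$ be the least integer with
\begin{equation}\label{eq:grow}
x_{k+1}\ge Ge_k .
\end{equation}
This is possible because $\beta<2$. Both $x_j$ and $e_j$ increase with $j$.

Clusters are placed at the \emph{sites} $(2\rho h,0)$, $h=0,1,\dots$. Two nodes in clusters $h\ge1$ sites apart are at distance more than $\rho h$ and at most $2\rho(h+1)$. In particular, distinct clusters cannot exchange messages.

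\textbf{Phase II: a random network.} For $k<j$ put
\[
D_{jk}=\Bigl(\frac{x_j}{2me_k}\Bigr)^{1/\kappa}\ge8\rho M .
\]
Let $W_{jk}$ be the largest power of two with $2\rho W_{jk}\le D_{jk}$. Then $W_{jk}>D_{jk}/(4\rho)\ge M$. Let $W$ be the largest of these numbers.

Choose $k\in\{1,\dots,m\}$ and $h_0\in\{0,\dots,W-1\}$ independently and uniformly. Place a cluster of type $k$, the \emph{victim}, at site $h_0$. For each $j>k$, take the dyadic block of $W_{jk}$ sites that contains $h_0$. Place $m^2$ clusters of type $j$ at independent uniform sites of this block. There are at most $m^3$ clusters in all.

Call the placement \emph{proper} if each cluster of each type $j>k$ is at least $W_{jk}/M$ sites from every other cluster. A given ordered pair violates this with probability at most $3/M$. So the placement is proper with probability at least $1/2$.

In a proper placement, a cluster of type $j>k$ causes interference at most
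\[
x_j(4M/D_{jk})^\kappa=2m(4M)^\kappa e_k
\]
at any other cluster. By \eqref{eq:grow}, these contributions sum to at most $e_{k+1}/(4\sigma)$. Thus all links outside the victim form a feasible set. The victim is also feasible, so the vector with all entries $1/2$ lies in $\Lambda$.

Call a cluster \emph{loud} in a slot if at least a fraction $1/m$ of its links transmit. A loud cluster of type $j>k$ causes interference at least $x_j/(mD_{jk}^\kappa)=2e_k$ at the victim. All transmissions of the victim then fail.

\textbf{Phase III: the victim's throughput.} Give all links of all potential clusters empty initial queues and independent Bernoulli arrivals of rate $\gamma/2$. Fix these arrivals, all random bits, and a slot $t$. The algorithm is blind, so the behavior of a cluster in a proper placement depends only on its type and site. Let $Z_j$ be the set of sites at which a cluster of type $j$ would be loud in slot $t$.

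Let $F$ be the fraction of the victim's links that deliver a packet in slot $t$, with $F=0$ for an improper placement. If $F\ge1/m$, then $h_0\in Z_k$, and for every $j>k$ no cluster of type $j$ was placed in $Z_j$. Hence one of two events occurs:
\begin{enumerate}
\item $k$ is the largest index with $h_0\in Z_k$;
\item for some $j>k$, we have $h_0\in Z_j$, but none of the $m^2$ sites chosen for type $j$ lies in $Z_j$.
\end{enumerate}
The first event has probability at most $1/m$, since $k$ is uniform and independent of $h_0$. For the second, fix $k$ and $j$. Given the block, $h_0$ and the $m^2$ sites are independent and uniform in it. The probability that only $h_0$ lies in $Z_j$ is thus at most $1/(m^2+1)$. So the second event also has probability at most $1/m$, and $\EE F\le3/m$.

Now average over the arrivals, the random bits and time. There are finitely many proper placements, and the algorithm is stable on each. On each of them, the time average of the expectation of $F$ therefore tends to $\gamma/2$. It follows that $\gamma/4\le3/m$.

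It remains to choose $m$. From \eqref{eq:grow}, $\log s_{k+1}\le\chi\log s_k+O(\log G)$, so $\log s_m=O(\chi^m\log(\rho m))$. Our networks have $n\le m^3s_m^2$ and $R/r\le s_m/\varepsilon$. Both are at most $\rho^{C_3^m}$ for a constant $C_3>1$. Taking $m=\lfloor\log_{C_3}\log_\rho N\rfloor$ proves (a). If this number is below $2$, the claim is trivial.

For (b), scale power so that $\xi\le1/(2\sigma)$. Let a cluster of type $j$ be one link of length $1$ and power $G^j$. Then $x_j=e_j=G^j$, so \eqref{eq:grow} holds and Phases II and III apply unchanged. There are at most $m^3$ links, and we take $m=\lfloor n^{1/3}\rfloor$.
\end{IEEEproof}

In particular, for $0<\beta<2$, the radius and the constant ratio of \cite{Zhou} cannot both be made independent of $R/r$ while every schedule remains feasible.

\section{Related Work}

Tassiulas and Ephremides \cite{TE} established the throughput optimality of maximum weight scheduling. For binary interference, Sanghavi \emph{et al.} \cite{SBS} approach it with constant overhead under primary interference, and Tang \emph{et al.} \cite{Tang} use graph partition. Zhou \emph{et al.} \cite{Zhou} carried partitioning and local coordinators over to the physical model. We use their architecture, but replace their worst-case bound on outside interference by a learned timetable.

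Under the physical model, Le \emph{et al.} \cite{Le} analyzed a localized version of longest-queue-first scheduling. \'Asgeirsson \emph{et al.} obtained efficiency $\Omega((r/R)^\kappa)$ in \cite{AHM1}, and $\Omega(1/\log^2n)$ for length-monotone sublinear powers with carrier sensing in \cite{AHM2}. Kesselheim \cite{Kes} converted static algorithms into stable protocols, with losses ranging from constant to $O(\log^2n)$ depending on the power setting. He also showed that a global clock is essential in his model. The protocols of \cite{AHM1,AHM2,Kes} need neither coordinates nor a local control channel, so their models are more restrictive than ours in these respects. Halld\'orsson and Mitra \cite{HM} gave logarithmic upper and lower bounds for distributed scheduling of a batch. Their lower bound concerns short schedules and does not limit long-run throughput.

The work closest to our threshold $\beta=2$ is that of Halld\'orsson and Tonoyan \cite{HT}. They obtain $O(\log\log(R/r))$-approximations to optimal power control using conflict graphs. They observe that the locality needed by these graphs requires the power exponent to exceed the dimension. Doubly logarithmic losses in $R/r$ also arise for oblivious powers in \cite{Hal}. These results compare power assignments. Theorems~\ref{th:free} and~\ref{th:lower} fix the powers and measure the loss caused by limited information.

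Learning a schedule from channel feedback is an established idea. Checco and Leith \cite{CL} learn graph colorings with asymmetric sensing, under connectivity conditions on the sensing graph. Chaporkar and Proutiere \cite{CP} pack transmissions into frames and approach optimal throughput under the physical model. They use interference measurements, and assume that every proper subset of the transmitters can be heard by some link outside it. In our setting a loud cell may never detect the links that it disables, and Lemma~\ref{lem:inv} needs no such assumption.

\section{Discussions}

Theorems~\ref{th:main}, \ref{th:free} and~\ref{th:lower} concern information rather than computation. They give no new polynomial-time approximation for MWISL. The logarithmic ratio in \cite{Zhou} comes from a polynomial-time local routine, and Theorem~\ref{th:poly} shows that any better centralized routine transfers to the localized setting with a constant loss.

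The noise margin keeps the tolerance of a link at least a constant multiple of its power. Any fixed margin above $1$ would do in Theorem~\ref{th:main}, with a different $C_0$. Links arbitrarily close to the noise limit are not covered. Our proof gives a very small $\gamma_0$, which we have not tried to optimize, and we report no simulations.

The networks in Theorem~\ref{th:lower} consist of clusters that cannot exchange messages. Some such restriction is needed, since unlimited relaying in a connected network eventually reveals all traffic rates. Suppose instead that blind decisions may depend only on the clock, the random bits, and the topology, powers and arrivals within distance $\rho$. Then the proof also covers connected networks: add the same line of idle relay nodes to every placement.

\section{Conclusion}

In the plane, with $\kappa>2$, a noise margin, known positions, a common clock and local coordination, information from one cell suffices for a constant fraction of the capacity region under every fixed power assignment. Acknowledgments supply all that is needed about the rest of the network. Without them, or without collisions, the optimal worst-case fraction at a large fixed radius is $\Theta(1/\log\log n)$ for power exponents in $[0,2)$, and constant for exponents in $[2,\kappa]$. The best constant achievable with acknowledgments, the delay of the learned schedules, and the treatment of links near the noise limit remain open.

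\begin{thebibliography}{99}
\bibitem{TE} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automatic Control}, vol.~37, pp. 1936--1948, 1992.
\bibitem{SBS} S.~Sanghavi, L.~Bui, and R.~Srikant, ``Distributed link scheduling with constant overhead,'' in \emph{Proc. ACM SIGMETRICS}, 2007, pp. 313--324.
\bibitem{Tang} S.-J. Tang, X.-Y. Li, X.~Wu, Y.~Wu, X.~Mao, P.~Xu, and G.~Chen, ``Low complexity stable link scheduling for maximizing throughput in wireless networks,'' in \emph{Proc. IEEE SECON}, 2009, pp. 1--9.
\bibitem{Zhou} Y.~Zhou, X.-Y. Li, M.~Liu, X.~Mao, S.~Tang, and Z.~Li, ``Throughput optimizing localized link scheduling for multihop wireless networks under physical interference model,'' arXiv:1301.4738, 2013.
\bibitem{Le} L.~B. Le, E.~Modiano, C.~Joo, and N.~B. Shroff, ``Longest-queue-first scheduling under SINR interference model,'' in \emph{Proc. ACM MobiHoc}, 2010, pp. 41--50.
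\bibitem{AHM1} E.~I. \'Asgeirsson, M.~M. Halld\'orsson, and P.~Mitra, ``A fully distributed algorithm for throughput performance in wireless networks,'' in \emph{Proc. CISS}, 2012; arXiv:1203.3962.
\bibitem{AHM2} E.~I. \'Asgeirsson, M.~M. Halld\'orsson, and P.~Mitra, ``Wireless network stability in the SINR model,'' arXiv:1210.4446, 2012.
\bibitem{Kes} T.~Kesselheim, ``Dynamic packet scheduling in wireless networks,'' in \emph{Proc. ACM PODC}, 2012; arXiv:1203.1226.
\bibitem{CP} P.~Chaporkar and A.~Proutiere, ``Optimal distributed scheduling in wireless networks under the SINR interference model,'' arXiv:1305.0384, 2013.
\bibitem{HW} M.~M. Halld\'orsson and R.~Wattenhofer, ``Wireless communication is in APX,'' in \emph{Proc. ICALP}, 2009, pp. 525--536.
\bibitem{CMS} R.~R. Coifman, Y.~Meyer, and E.~M. Stein, ``Some new function spaces and their applications to harmonic analysis,'' \emph{J. Functional Analysis}, vol.~62, pp. 304--335, 1985.
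\bibitem{HM} M.~M. Halld\'orsson and P.~Mitra, ``Nearly optimal bounds for distributed wireless scheduling in the SINR model,'' in \emph{Proc. ICALP}, 2011; arXiv:1104.5200.
\bibitem{HT} M.~M. Halld\'orsson and T.~Tonoyan, ``The price of local power control in wireless scheduling,'' arXiv:1502.05279, 2015.
\bibitem{Hal} M.~M. Halld\'orsson, ``Wireless scheduling with power control,'' in \emph{Proc. ESA}, 2009, pp. 361--372; arXiv:1010.3427.
\bibitem{CL} A.~Checco and D.~J. Leith, ``Learning-based constraint satisfaction with sensing restrictions,'' \emph{IEEE J. Selected Topics in Signal Processing}, vol.~7, no.~5, pp. 811--820, 2013.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\end{thebibliography}

\appendices

\section{Proof of Proposition~\ref{pr:queue}}
\begin{IEEEproof}
Let $\lambda\in(\gamma/4)\Lambda$. Call the epoch $[2^j,2^{j+1})$, $j\ge1$, \emph{good} if its targets satisfy $2\lambda\le\nu\le4\lambda$. Since $\Lambda$ is closed downward, these targets are served. By Hoeffding's inequality, the probability that epoch $j$ is not good is exponentially small in $2^j$. The total number $Y$ of slots outside good epochs therefore has finite mean.

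A queue with $\lambda_l=0$ never grows, so let $\lambda_l>0$. Fix $t$, and let $\sigma_l(s)$ indicate that $l$ is selected in slot $s$. For $0\le\tau<t$ put
\[
V_\tau=\sum_{s=t-\tau}^{t-1}\bigl(A_l(s)-\lambda_l-\sigma_l(s)+p_l(s)\bigr).
\]
This is a sum of bounded martingale differences.

If $Q_l(t)>0$, take the largest $\tau$ such that the queue is nonempty in all slots of $[t-\tau,t]$. Then $Q_l(t-\tau)\le Q_l(1)+A_{\max}$, and every selection in this window is a delivery or a collision. The window meets at most $2+\log_2(1+\tau)$ epochs. Each good epoch loses at most $2C_E$ against the service rate $2\lambda_l$, and each other slot loses at most $3$. Hence
\begin{align*}
Q_l(t)\le{}&Q_l(1)+A_{\max}+3Y+V_\tau-\lambda_l\tau\\
&+2C_E\bigl(2+\log_2(1+\tau)\bigr).
\end{align*}
The last term exceeds $\lambda_l\tau/2$ by at most a constant. By Azuma's inequality, $\sum_{\tau<t}\EE\max\{0,V_\tau-\lambda_l\tau/2\}$ is bounded independently of $t$. So $\sup_t\EE Q_l(t)<\infty$.
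\end{IEEEproof}

\section{Proof of Theorem~\ref{th:poly}}
\begin{IEEEproof}
Given $w\ge0$ and a level $k$, let $h_k=\max_{S\in\F_k}w(S)$. We first find $S_k\in\F_k$ with $w(S_k)\ge h_k/(8\alpha)$. Keep only the links with $k_l\ge k$ and $P_l\le2^k$. For each of the at most $n$ distinct thresholds on $w_l/P_l$, run the approximation algorithm on the links at or above the threshold. Split the result into four safe sets by Lemma~\ref{lem:split} and keep the heaviest. Trim it if its power exceeds $2^k$. Let $S_k$ be the best outcome.

Consider the threshold $h_k/2^{k+1}$. It removes weight at most $h_k/2$ from an optimal set. The outcome then weighs at least $h_k/(8\alpha)$ if it was not trimmed, and at least $h_k/4$ if it was.

The coordinator keeps estimates $\tilde f\le f$, starting from
\[
\tilde f(i,k)=\max_{l:\,k_l\le k}d_l\min\{1,P_l/2^{i-1}\}\ge f(i,k)/n,
\]
where an empty maximum is $0$. It computes the timetable with $128\alpha\tilde f$ in place of $8f$ in \eqref{eq:diff}. Lemma~\ref{lem:ref}, applied to $16\alpha\nu$, gives a reference for these constraints whenever $16\alpha\nu\in\gamma_0\Lambda$. The proof of Lemma~\ref{lem:inv} then applies unchanged.

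To find the distributions $\pi_k$, apply the ellipsoid method \cite{GLS} to the system $w\ge0$, $w\cdot(d-p)\ge1$. Here $p$ ranges over all vectors $\sum_k\mu_k\mathbf 1_{S_k}$ with $S_k\in\F_k$. At a query point $w\ge0$, compute the sets $S_k$ above. Also compute the decomposition of Lemma~\ref{lem:atom} with $H_k=8\alpha w(S_k)$, whose proof is a polynomial-time construction. There are two cases.

If $z^s\cdot d>2\tilde f(X_s)$ for some $s$, raise $\tilde f(X_s)$ to $z^s\cdot d$, recompute the timetable and begin again. Since $z^s$ is admissible, $\tilde f\le f$ still holds. This happens at most $\log_2n$ times per interval of levels.

Otherwise,
\[
w\cdot d\le\frac{2}{128\alpha}\sum_s\omega_s\sum_{k\in X_s}\mu_k\le\sum_k\mu_kw(S_k),
\]
so the sets $S_k$ give a violated constraint.

After polynomially many steps, the method ends with an infeasible subsystem of polynomial size. By duality, a convex combination of its vectors $p$ dominates $d$. Linear programming finds this combination, which gives \eqref{eq:serve}. The proof of Theorem~\ref{th:main} now shows that every $\nu\in(\gamma_0/(16\alpha))\Lambda$ is served, and Proposition~\ref{pr:queue} completes the proof.
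\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:emit}}
\begin{IEEEproof}
Repeatedly pick the longest remaining link $l$ of $S$, and remove it together with all remaining links whose senders are within $\|l\|$ of $u_l$. These other senders are within $2\|l\|$ of $v_l$. By feasibility, their total power is at most $(2\|l\|)^\kappa I_l\le2^\kappa P_l$.

The disks of radius $\|l\|/2$ about the senders of the picked links are disjoint and lie in a square of side $2$. So $\sum\|l\|^2\le16/\pi<6$ over the picked links. Each of them has $P_l\le\|l\|^2\max\{1,\ell^{\beta-2}\}$, and the lemma follows.
\end{IEEEproof}

\end{document}
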